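# Approximation Thresholds for Minimum Dominating Matching Set in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A dominating matching set (DMS) is a set of centers that clusters the data within a given radius while respecting disjoint cannot-link (CL) sets. Without constraints, the minimum DMS problem has a polynomial-time approximation scheme in every fixed dimension. We determine how this changes when CL sets are present. In metrics with doubling constant $M$, the best polynomial-time ratio is exactly $M$ under the Exponential Time Hypothesis, and every smaller constant ratio requires time $n^{(\log n)^{1-o(1)}}$. In time $n^{O(\log n)}$, however, we achieve the exponentially smaller ratio $1+\ln M+\epsilon$. This is nearly optimal, since the ratio $1+\ln(M-1)-\epsilon$ is NP-hard. In Euclidean space of fixed dimension $D$, our algorithm has ratio $O(D)$, and we show that a ratio of $D^{\Omega(1)}$ is NP-hard.

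## 1 Introduction

Background knowledge in clustering often takes the form of cannot-link constraints, which require certain points to lie in different clusters (Wagstaff and Cardie 2000). For the $k$-center objective with disjoint CL sets, the radius can be approximated within a factor of 2 (Guo et al. 2025), just as without constraints.

Jia et al. (2026) describe the feasible center sets for a fixed radius as *dominating matching sets*. A minimum DMS therefore gives the fewest clusters of that radius. They show that the minimum DMS problem is NP-hard in the plane, and has no efficient polynomial-time approximation scheme (PTAS) there under the Exponential Time Hypothesis (ETH). Their argument uses only CL sets of size one, a case that does have a PTAS. This raises a question: *in low dimension, how much harder do the CL sets themselves make the problem?* We answer it for doubling metrics, where the answer depends sharply on the running time allowed.

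**Related Work.** With singleton CL sets, a DMS is a dominating set. A PTAS is known for unit disk graphs (Hunt et al. 1998) and for graphs of polynomially bounded growth, which cover doubling metrics (Nieberg, Hurink, and Kern 2008). Marx (2007) and Cáceres, Kisfaludi-Bak, and Odak (2026) prove lower bounds on the running time of such schemes.

For arbitrary disjoint CL sets, two guarantees follow readily from earlier work. Greedy submodular cover (Wolsey 1982) gives ratio $O(\log n)$. The exchange procedure of Guo et al. (2025) gives ratio $M$, by the packing argument that Marathe et al. (1995) use for unit disk graphs. We know of no better ratio, and of no result excluding a PTAS in fixed dimension. Related problems include capacitated covering with enlarged radii (Bandyapadhyay et al. 2017) and facility location with incompatible clients (Friggstad and Wu 2026).

Our algorithm borrows ball growing from Nieberg, Hurink, and Kern (2008) and oblivious rounding from Young (1995). Its greedy step is close to multi-objective submodular maximization (Chekuri, Vondrák, and Zenklusen 2010). Our reductions build on the multi-prover approach of Feige (1998), the cost balancing of Guha and Khuller (1999), and birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014).

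**Our Results and Contribution.** Fix a doubling constant $M\ge2$ and $\epsilon>0$. Let $n$ be the number of points and $\ell$ the number of CL sets with at least two points.

- We give a deterministic $(1+\ln M+\epsilon)$-approximation in time $n^{O(\log(\ell+2))}$ (Thm. 7). This time is always quasi-polynomial, and it is polynomial for bounded $\ell$.
- Under ETH, ratio $M-\epsilon$ requires time $n^{(\log n)^{1-o(1)}}$ (Thm. 11). Hence $M$ is the exact polynomial-time threshold, and our running time is essentially optimal.
- Ratio $1+\ln(M-1)-\epsilon$ is NP-hard, even for bounded $\ell$ (Thm. 12). Under ETH, this determines the quasi-polynomial-time threshold up to an additive $1/(M-1)$.
- In $\mathbb R^D$, ratio $D^c$ is NP-hard for an absolute constant $c>0$ and every sufficiently large fixed $D$ (Thm. 13).

The idea is as follows. If a small region needs $K$ centers, then about $K\ln M$ greedily chosen centers serve all but a $1/M$ fraction of every CL set in every part of the region. The $M$-approximation then finishes with about $K$ more. The greedy step has additive error $O(\log \ell)$, which matters only when $K$ is small enough for exhaustive search. Our ETH lower bound shows that this small case is the obstacle to polynomial time.

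## 2 Preliminary

Let $(P,d)$ be a metric on $n$ points, scaled so that the prescribed radius is 1. The family $\mathcal Y$ of CL sets partitions $P$, with unconstrained points regarded as singletons. The *auxiliary graph* $G$ joins two points if they belong to different CL sets and are at distance at most 1.

**Dominating Matching Set.** Following Jia et al. (2026), $\Gamma\subseteq P$ is a DMS if, for every $Y\in\mathcal Y$, the graph $G$ has a matching of all of $Y\setminus\Gamma$ into $\Gamma\setminus Y$. Let $k^*$ be the minimum size of a DMS.

We say that $c$ *can serve* $y$ if $c=y$ or $cy$ is an edge of $G$. Let $Z$ be a subset of a CL set. Its *deficiency* $\operatorname{def}(Z,\Gamma)$ is the number of points of $Z$ left over by a maximum matching to points of $\Gamma$ that can serve them. A set $\Gamma$ *serves* $X\subseteq P$ if $\operatorname{def}(Y\cap X,\Gamma)=0$ for all $Y\in\mathcal Y$.

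A point can serve no other member of its own CL set, so a center is always free to serve itself. Thus $\Gamma$ is a DMS exactly when it serves $P$. The same observation gives the **gluing rule**: if pairwise disjoint sets $\Gamma_i$ serve sets $X_i$, then their union $\Gamma$ serves $\Gamma\cup\bigcup_iX_i$.

**Doubling Metrics.** For an integer $M\ge2$, a metric is *$M$-doubling* if every closed ball of any radius $r$ contains at most $M$ points that are pairwise more than $r/2$ apart. This is the packing form of the doubling condition. For the least such $M$, the value $\log_2M$ is within a factor of two of the usual doubling dimension. Subsets of $\mathbb R^D$ are $5^D$-doubling by a volume argument.

A maximal packing shows that every ball is covered by $M$ balls of half its radius. By induction on $j\ge1$, a ball of radius $2^jr$ contains at most $M^j$ points pairwise more than $r$ apart. Hidden constants may depend on $M$ and $\epsilon$, and we take $\epsilon\in(0,1)$ rational.

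## 3 Approximations for Minimum DMS

We first obtain the ratio $M$ from independent sets of $G$. We then divide the instance into small regions and improve the ratio within each region.

### 3.1 Serving Points by an Independent Set

Jia et al. (2026) call a DMS *single-swap free* if adding one point and removing two never yields a DMS. This property does not control its size.

**Proposition 1.** *In the plane, a single-swap free DMS can have $n/3$ points while $k^*\le3$.*

*Proof.* Take the unconstrained points $\{-1,0,1\}\times\{0,\frac1m,\dots,1\}$. One point from each column forms a DMS, and so does the whole middle column. Remove two points from the middle column and add any one point. Then some $(0,y)$ is not a center, and some outer column has no center. The point of that column at height $y$ is unserved. ∎

For even $m\ge4$, the optimal 3-center radius in this example is $1/2$. It therefore contradicts the lemma of Jia et al. that every single-swap free DMS at twice the optimal radius has at most $k$ points. The 2-approximation of Guo et al. (2025) is unaffected, and the next lemma restates their exchange procedure.

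**Lemma 2.** *For any $X\subseteq P$, one can find in polynomial time an independent set $I\subseteq X$ of $G$ that serves $X$.*

*Proof.* Start with $I=\emptyset$. Suppose $I$ does not serve $X$. By Hall's theorem, there are $Y\in\mathcal Y$ and $Z\subseteq Y\cap X$ such that the set $C\subseteq I$ of points able to serve a member of $Z$ has $|C|<|Z|$. The set $(I\setminus C)\cup Z$ is independent. Since $Z\cap I\subseteq C$, it is larger than $I$. Replace $I$ by it and repeat, at most $n$ times. ∎

Call $J\subseteq P$ *spread* if any two of its points from different CL sets are more than $1/2$ apart.

**Lemma 3.** *If $\Gamma$ serves a spread set $J$, then $|J|\le M|\Gamma|$.*

*Proof.* The points of $J$ assigned to one center belong to different CL sets and lie in one unit ball. There are at most $M$ of them. ∎

Independent sets are spread. Hence Lem. 2 with $X=P$ is a polynomial-time $M$-approximation.

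### 3.2 Cells and Regions

Choose a maximal set of points pairwise more than $1/8$ apart, and attach each point of $P$ to a nearest one. This partitions $P$ into *cells* of diameter at most $1/4$. A ball of radius $\rho\ge1$ meets at most
$$\varphi(\rho)=M^{\lceil\log_2(8\rho+1)\rceil}$$
cells, a bound polynomial in $\rho$.

The *weight* of a cell $Q$ is $\omega(Q)=\max_{Y\in\mathcal Y}|Y\cap Q|$, and the weight of a set of cells is the sum of their weights. An independent set meets $Q$ within a single CL set, and hence in at most $\omega(Q)$ points.

Every DMS has at least $\omega(Q)$ centers within distance 1 of $Q$. Each center is within distance 1 of at most $\varphi(1)=M^4$ cells. Therefore
$$\sum_Q\omega(Q)\le M^4k^*.\tag{1}$$

**Lemma 4.** *There is a constant $H=H(M,\epsilon)$ for which the cells can be partitioned in polynomial time into regions and a buffer such that:*

1. *each region has at most $H$ cells;*
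2. *different regions are more than 2 apart;*
3. *the buffer has weight at most $\epsilon k^*$.*

*Proof.* Put $\epsilon'=\epsilon/M^4$. Let $Q_0$ be a heaviest remaining cell and $\mathcal S_0=\{Q_0\}$. Let $\mathcal S_{j+1}$ consist of the remaining cells within distance 2 of a cell of $\mathcal S_j$. Take the first $j$ with
$$\omega(\mathcal S_{j+1})\le(1+\epsilon')\,\omega(\mathcal S_j).$$
Make $\mathcal S_j$ a region, put $\mathcal S_{j+1}\setminus\mathcal S_j$ into the buffer, remove both, and repeat.

Property 2 holds by construction, and Property 3 follows from (1). The cells of $\mathcal S_j$ lie in a ball of radius $3j+3$, so
$$(1+\epsilon')^j\omega(Q_0)\le\omega(\mathcal S_j)\le\varphi(3j+3)\,\omega(Q_0).$$
Since $\varphi$ grows polynomially, $j$ is bounded by a constant. So is $|\mathcal S_j|\le\varphi(3j+3)$. ∎

### 3.3 Serving One Region

The next lemma reduces the deficiencies of many sets at once.

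**Lemma 5.** *Let $\mathcal Z$ be a family of at most $q$ subsets of CL sets, and let $K\ge2$ and $T$ be given integers. Suppose some $\Gamma^*$ of size $K$ satisfies $\operatorname{def}(Z,\Gamma^*)=0$ for all $Z\in\mathcal Z$. In time polynomial in $n,q,T$, one can find $\Gamma$ with $|\Gamma|\le T$ and*
$$\operatorname{def}(Z,\Gamma)\le(1+\epsilon)e^{-T/K}|Z|+\frac2\epsilon\ln q\qquad\text{for all }Z\in\mathcal Z.$$

*Proof.* Fix $Z$ and $\Gamma$, and put $x=\operatorname{def}(Z,\Gamma)$. Compare a maximum matching of $Z$ into $\Gamma$ with a complete matching of $Z$ into $\Gamma^*$. Their symmetric difference contains $x$ disjoint augmenting paths for the first matching. By maximality, each ends at a center in $\Gamma^*\setminus\Gamma$, and its other centers belong to $\Gamma$. Hence at least $x$ points of $\Gamma^*$ each reduce the deficiency by one when added to $\Gamma$.

For uniform $c\in\Gamma^*$ and $\theta\ge0$, Bernoulli's inequality now gives
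$$\mathbb E\,(1+\theta)^{\operatorname{def}(Z,\Gamma\cup\{c\})}\le(1+\theta)^x\Big(1-\frac{x\theta}{K(1+\theta)}\Big)\le\Big(1+\theta-\frac\theta K\Big)^x.\tag{2}$$
For $0\le t\le T$, define
$$\theta_t=\epsilon\Big(1-\frac1K\Big)^{T-t},\qquad\Phi_t(\Gamma)=\sum_{Z\in\mathcal Z}\frac{(1+\theta_t)^{\operatorname{def}(Z,\Gamma)}}{(1+\theta_0)^{|Z|}}.$$
Start with $\Gamma_0=\emptyset$. Obtain $\Gamma_{t+1}$ from $\Gamma_t$ by adding a point of $P$ that minimizes $\Phi_{t+1}$. This does not require knowing $\Gamma^*$, and all numbers involved are rationals of polynomial length.

By (2), $\Phi_{t+1}(\Gamma_{t+1})\le\Phi_t(\Gamma_t)$. Thus $\Phi_T(\Gamma_T)\le\Phi_0(\emptyset)\le q$, and every $Z\in\mathcal Z$ satisfies
$$\operatorname{def}(Z,\Gamma_T)\ln(1+\epsilon)\le\ln q+\theta_0|Z|.$$
The claim follows from $\theta_0\le\epsilon e^{-T/K}$ and $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$. ∎

To finish cheaply, we must also control where the unserved points lie. We therefore apply Lem. 5 to the intersection of every CL set with every union of cells. Set
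$$q=2^H(\ell+1),\qquad\Delta=\Big\lceil\frac2\epsilon\ln q\Big\rceil,\qquad K_0=\Big\lceil\frac{H(\Delta+1)+1}{\epsilon}\Big\rceil.$$
For now, assume that we know the minimum number $K$ of centers needed to serve the region.

> **Algorithm 1: Serving a region.**
> **Input:** A region $X$ and an integer $K>K_0$.
> **Output:** A set that serves $X$, or failure.
>
> 1. Let $\mathcal Z$ contain the intersection of each non-singleton CL set with each union of cells of $X$.
> 2. Compute $\Gamma$ by the procedure of Lem. 5 with $T=\lceil K\ln M\rceil$.
> 3. For each non-singleton $Y$, partially match $Y\cap X$ into $\Gamma$ so that each cell $Q$ has at most
> $$\tau_{Y,Q}=\big\lceil(1+\epsilon)|Y\cap Q|/M\big\rceil+\Delta$$
> unmatched points of $Y$. Report failure if this is impossible.
> 4. Let $R$ consist of the points of $X\setminus\Gamma$ that are singletons or were left unmatched.
> 5. Apply Lem. 2 to $R$, obtaining $I$. Return $\Gamma\cup I$.

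**Lemma 6.** *Alg. 1 runs in polynomial time, and any set it returns serves $X$. If $K>K_0$ is the minimum size of a set serving $X$, it returns a set of size at most $(1+\ln M+2\epsilon)K$.*

*Proof.* To implement Step 3 for $Y$, add $\tau_{Y,Q}$ dummy centers adjacent to all of $Y\cap Q$, for each cell $Q$. Then look for a complete matching of $Y\cap X$. Since $I\subseteq R$ is disjoint from $\Gamma$, the output serves $X$ by the gluing rule.

Now let $K$ be the correct value. We check Hall's condition in Step 3. Take a nonempty $A\subseteq Y\cap X$. Let $\mathcal S$ be the set of cells it meets, and put $Z=Y\cap\bigcup\mathcal S$. Since $A\subseteq Z$, it has at least $|A|-\operatorname{def}(Z,\Gamma)$ neighbors in $\Gamma$. Its number of dummy neighbors is
$$\sum_{Q\in\mathcal S}\tau_{Y,Q}\ge\frac{1+\epsilon}{M}|Z|+\Delta\ge\operatorname{def}(Z,\Gamma),$$
where the last inequality is Lem. 5. Hence Step 3 succeeds.

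It remains to bound $|I|$. For each cell $Q$ meeting $I$, let $Y_Q$ be the CL set containing $I\cap Q$. By Step 3, or trivially if $Y_Q$ is a singleton,
$$|I\cap Q|\le\frac{1+\epsilon}M|Y_Q\cap Q|+\Delta+1.\tag{3}$$
Let $J$ be the union of the sets $Y_Q\cap Q$. If $Y_Q\ne Y_{Q'}$, then the points of $I$ in $Q$ and $Q'$ are more than 1 apart. Cells have diameter at most $1/4$, so $Q$ and $Q'$ are more than $1/2$ apart. Thus $J\subseteq X$ is spread, and Lem. 3 gives $|J|\le MK$. Summing (3) yields
$$|\Gamma|+|I|\le K\ln M+1+(1+\epsilon)K+H(\Delta+1)\le(1+\ln M+2\epsilon)K.\qquad∎$$

### 3.4 The Whole Algorithm, Without Knowing $K$

**Theorem 7.** *In $M$-doubling metrics, minimum DMS has a deterministic $(1+\ln M+\epsilon)$-approximation with running time $n^{O(\log(\ell+2))}$.*

*Proof.* Apply Lem. 4. For each region $X$, let $K_X$ be the minimum size of a set serving it. Only points within distance 1 of $X$ can help to serve it, and these neighborhoods are disjoint for different regions. Hence $\sum_XK_X\le k^*$.

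For each $X$, first try all sets of at most $K_0$ points. If any serves $X$, let $\Gamma_X$ be a smallest one. Otherwise, run Alg. 1 for every $K$ with $K_0<K\le n$, and let $\Gamma_X$ be the smallest output. Discard from $\Gamma_X$ all points farther than 1 from $X$. The sets $\Gamma_X$ are now disjoint, and Lem. 6 gives $|\Gamma_X|\le(1+\ln M+2\epsilon)K_X$.

Finally, apply Lem. 2 to the buffer points that belong to no $\Gamma_X$. The resulting independent set has size at most the weight of the buffer, which is at most $\epsilon k^*$. By the gluing rule, all chosen points together form a DMS of size at most $(1+\ln M+3\epsilon)k^*$.

The time bound follows from $K_0=O(\log(\ell+2))$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

If every CL set has at most $s$ points, Lem. 2 gives $K_X\le Hs$. Exhaustive search in every region then yields ratio $1+\epsilon$ in time $n^{O(s)}$. The lower bounds below must therefore use large CL sets.

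## 4 Hardness of Approximation

All three reductions use one gadget and one family of tests, which we describe first.

### 4.1 A Hub with Satellites

A *service system* consists of a set $F$ of facilities, disjoint *groups* of clients, an incidence relation between facilities and clients, and an integer $K\ge1$. For a group $Z$ and $S\subseteq F$, let $\operatorname{def}(Z,S)$ be the number of clients left over by a maximum matching to incident facilities in $S$.

Given $N\ge1$, form a point set with $N+1$ *parts*:

- The *hub* consists of $F$ and a set $Y_0$ of $K$ new points.
- Each of the $N$ *satellites* consists of a copy of all clients.

The CL sets are $Y_0$, each copy of each group, and the singletons of $F$. A metric *realizes* the system if two conditions hold. First, the hub has diameter at most 1. Second, points in different parts are within distance 1 exactly when they are a facility and a copy of an incident client.

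**Lemma 8.** *In any realization:*

*(a) If $S\subseteq F$ has size $K$ and $\operatorname{def}(Z,S)=0$ for every group $Z$, then $k^*\le K$.*

*(b) Every DMS $\Gamma$, with $S=\Gamma\cap F$, satisfies*
$$|\Gamma|\ge\max\{K,|S|\}+N\max_Z\operatorname{def}(Z,S).$$

*Proof.* In (a), $S$ serves the satellites by assumption. It serves the hub because the hub has diameter at most 1 and $|Y_0|=K$.

In (b), $Y_0$ can be served only from the hub, so the hub contains at least $\max\{K,|S|\}$ centers. A copy of $Z$ can use only $S$ and the centers in its own satellite. Each satellite thus contains at least $\operatorname{def}(Z,S)$ centers. ∎

**Lemma 9.** *An $(N+1)$-doubling realization can be constructed in time polynomial in the number of points.*

*Proof.* Give the points distinct binary strings of length $L=\lceil\log_2n\rceil$, and put $\mu=2^{-L-1}$. Two distinct points in one part have distance $2^{-j-2}$, where $j$ is the length of their longest common prefix. Points in different parts have distance 1 if incident, and $1+\mu$ otherwise.

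Each part is an ultrametric with nonzero distances in $[\mu,1/4]$. All other distances lie in $[1,1+\mu]$. The triangle inequality follows.

A ball of radius $r<1$ lies in one part and has diameter at most $r$. Among any three of its strings, two share a longer prefix than all three do, and these two are within distance $r/2$. So the ball contains at most two points pairwise more than $r/2$ apart. For $r\ge1$, points more than $r/2$ apart lie in different parts, so there are at most $N+1$. ∎

### 4.2 Tests for Label Cover

A Label Cover instance has a biregular bipartite graph $(U,W,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to that of $w$. The *value* is the largest fraction of edges satisfied by a labeling. We use two known results, valid for every constant $\nu\in(0,1/2]$.

- **(LC1)** 3SAT of size $n_0$ reduces in polynomial time to distinguishing value 1 from value at most $\nu$, with $|E|\le n_0^{1+o(1)}$ and a constant alphabet (Moshkovitz and Raz 2010; see Manurangsi and Rubinstein 2017, Thm. 10).
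- **(LC2)** The same distinction is NP-hard with degrees and alphabet size at most $(1/\nu)^{C}$, for an absolute constant $C$. This is the PCP theorem with parallel repetition (Raz 1998), in the regular form of Feige (1998).

Fix $g\ge2$ *provers*, indexed by $\mathbb Z_g$. A *test* consists of a vertex $w\in W$, an edge $e_i=(u_i,w)$ for each prover $i$, and a function $h:\Sigma\to\mathbb Z_g$. It has $g$ *slots*, also indexed by $\mathbb Z_g$. If prover $i$ gives label $\sigma$ to $u_i$, this label *hits* slot
$$i+h(\pi_{e_i}(\sigma)).$$
When all provers follow one labeling that satisfies every edge, they hit each slot exactly once.

A *random test* has uniform $w$, independent uniform edges at $w$, and uniform $h$. By biregularity, each $u_i$ is uniform in $U$. Given lists $L_i(u)\subseteq\Sigma$, a test *clashes* if the sets $\pi_{e_i}(L_i(u_i))$ are not pairwise disjoint. This does not depend on $h$. The following is a standard list-decoding estimate.

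**Lemma 10.** *Let $\Lambda\ge1$ and $\xi\in(0,1)$. Suppose the average of $|L_i(u)|$ over all pairs $(i,u)$ is at most $\Lambda$, and the value is at most $\nu=\xi^3/(8g^4\Lambda^2)$. Then a random test clashes with probability at most $\xi$.*

*Proof.* Put $\Lambda'=2g\Lambda/\xi$. By Markov's inequality, some $L_i(u_i)$ has more than $\Lambda'$ labels with probability at most $\xi/2$.

For $i\ne j$, let $p_{ij}$ be the probability that $L_i(u_i)$ and $L_j(u_j)$ both have size at most $\Lambda'$ and their projections meet. Label each $u$ uniformly from $L_i(u)$. Label each $w$ by choosing a uniform edge $(u',w)$ and projecting a uniform member of $L_j(u')$. Use arbitrary labels when a list is empty. The expected satisfied fraction is at least $p_{ij}/\Lambda'^2$, so $p_{ij}\le\nu\Lambda'^2$.

The clash probability is therefore at most $\xi/2+g^2\nu\Lambda'^2=\xi$. ∎

### 4.3 The Ratio $M$ Is Optimal in Polynomial Time

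**Theorem 11.** *Assume ETH. For every integer $M\ge2$ and all $\epsilon,\gamma\in(0,1)$, no algorithm running in time $n^{O((\log n)^{1-\gamma})}$ approximates minimum DMS within $M-\epsilon$ in $M$-doubling metrics.*

*Proof.* Set
$$\xi=\frac{\epsilon}{5M},\qquad g=\lceil1/\xi\rceil,\qquad t=\lceil g^2/\xi^2\rceil,\qquad\Lambda=2Mt,$$
and apply (LC1) with the $\nu$ of Lem. 10. Put $m=|U|$ and $b=\lceil\sqrt m\rceil$. Partition $U$ into $\kappa=\lceil m/b\rceil$ *blocks* of size at most $b$. We may assume $\kappa\ge1/\xi$, since otherwise $m$ is bounded and the instance can be solved directly.

**Construction.** A facility consists of a prover, a block, a labeling of that block, and a copy number in $\{1,\dots,t\}$. Put $K=gt\kappa$.

Call a sequence of tests *admissible* if, for each prover $i$ and each block, at most $t$ of its tests have $u_i$ in that block. Such a sequence has length at most $t\kappa$. For every nonempty admissible sequence, create a group with one new client for each slot of each test in the sequence. A facility of prover $i$ is incident to this client if its block contains $u_i$ and its label for $u_i$ hits the slot. Apply Lem. 9 with $N=M-1$.

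There are at most $K|\Sigma|^b$ facilities and at most $|E|^gg^{|\Sigma|}$ tests. The number of groups is therefore $2^{O(\sqrt m\log|E|)}$. Both $n$ and the construction time are at most $2^{n_0^{1/2+o(1)}}$.

**Completeness.** Suppose a labeling satisfies every edge. For each prover and block, select all $t$ copies of the restriction of this labeling. In every test, each slot is hit by its own prover. By admissibility, the clients of one group can all be given distinct copies. Lem. 8(a) gives $k^*\le K$.

**Soundness.** Suppose the value is at most $\nu$. Let $\Gamma$ be a DMS of size at most $MK$, and put $S=\Gamma\cap F$. Let $L_i(u)$ contain the labels given to $u$ by the facilities of prover $i$ in $S$. Since $b\kappa\le2m$, the average list size is at most
$$\frac{b|S|}{gm}\le\frac{Mtb\kappa}{m}\le\Lambda.$$

Draw $t(\kappa-1)$ independent random tests. For a fixed prover $i$ and block, the number $V$ of tests with $u_i$ in that block is binomial. Its mean is at most $t(\kappa-1)b/m\le t$, so
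$$\mathbb E\max\{V-t,0\}\le\sqrt{\operatorname{Var}V}\le\sqrt t.$$
Delete the clashing tests. Then, for each prover and block, delete any tests in excess of $t$. The remaining sequence is admissible. By Lem. 10, its expected length is at least
$$(1-\xi)t(\kappa-1)-g\kappa\sqrt t\ge(1-3\xi)t\kappa.$$
Fix an outcome of at least this length.

In each remaining test, the projected lists are disjoint. We can therefore replace its function $h$ by one that equals $-i$ on the projected list of prover $i$, for every $i$. The sequence stays admissible, and all listed labels now hit slot 0. In the corresponding group $Z$, the clients of the other slots have no incident facility in $S$. Hence
$$\operatorname{def}(Z,S)\ge(g-1)(1-3\xi)t\kappa\ge(1-4\xi)K.$$
Lem. 8(b) gives $|\Gamma|\ge K+(M-1)(1-4\xi)K>(M-\epsilon)K$. Thus $k^*>(M-\epsilon)K$.

An algorithm as in the statement would decide 3SAT of size $n_0$ in time $2^{n_0^{1-\gamma/2+o(1)}}$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), this contradicts ETH. ∎

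### 4.4 The Logarithmic Ratio Is Necessary

**Theorem 12.** *For every integer $M\ge2$ and $\epsilon>0$, it is NP-hard to approximate minimum DMS within $1+\ln(M-1)-\epsilon$ in $M$-doubling metrics. This holds even when $\ell$ is bounded by a constant depending on $M$ and $\epsilon$.*

*Proof.* We describe the reduction for general constants $g,\Lambda,\xi$, since Thm. 13 reuses it. Apply (LC2) with the $\nu$ of Lem. 10.

Replace each vertex by as many copies as its degree, and each edge by all edges between copies of its ends. The value does not change: labelings lift to the copies, and choosing a random copy of each vertex gives the converse. Now $|U|=|W|=m$ for some $m$, and the graph is regular of constant degree. Decompose it into perfect matchings.

**Construction.** The facilities are the triples $(i,u,\sigma)\in\mathbb Z_g\times U\times\Sigma$, and $K=gm$. Choosing one matching of the decomposition for each prover, together with one function $h$, determines a test at each $w\in W$. For each such choice, create a group whose clients are the $K$ slots of these $m$ tests. Facility $(i,u,\sigma)$ is incident to a client if $u=u_i$ in its test and $\sigma$, as a label of prover $i$, hits its slot. The number of groups is constant, and hence so is $\ell$.

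**Completeness.** Each pair $(i,u)$ occurs in exactly one test of each group. A labeling that satisfies every edge therefore gives $K$ facilities with deficiency zero for all groups. So $k^*\le K$.

**Soundness.** Suppose the value is at most $\nu$. Let $\Gamma$ be a DMS of size at most $\Lambda K$, put $S=\Gamma\cap F$, and write $|S|=\lambda K$. The lists $L_i(u)=\{\sigma:(i,u,\sigma)\in S\}$ have average size $\lambda\le\Lambda$. For a random test, $s=\sum_i|L_i(u_i)|$ has mean $\lambda g$.

Fix the edges of a test that does not clash, and fix a slot. There are at most $s$ projected symbols, each belonging to one prover. Over the choice of $h$, each misses the slot independently with probability $1-1/g$. A uniform test of a uniform group is distributed as a random test. Counting the clients with no incident facility in $S$ therefore gives
$$\max_Z\operatorname{def}(Z,S)\ge K\cdot\mathbb E\big[(1-1/g)^s\,\mathbf 1_{\text{no clash}}\big].\tag{4}$$

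Now take $\Lambda=M$ and $\xi=\epsilon/(2M)$. Choose $g$ so large that $(1-1/g)^{xg}\ge e^{-x}-\xi$ for all $x\in[0,M]$. By Jensen's inequality and Lem. 10, the expectation in (4) is at least $e^{-\lambda}-2\xi$. Realize the system by Lem. 9 with $N=M-1$. Then Lem. 8(b) gives
$$\frac{|\Gamma|}{K}\ge\lambda+(M-1)(e^{-\lambda}-2\xi)>1+\ln(M-1)-\epsilon,$$
using $e^x\ge1+x$ at $x=\ln(M-1)-\lambda$. A DMS larger than $MK$ satisfies the final bound trivially. ∎

### 4.5 Euclidean Space

In $\mathbb R^D$ for fixed $D$, Thm. 7 gives ratio $1+D\ln5+\epsilon$. Polynomial growth in $D$ is unavoidable.

**Theorem 13.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $D$, it is NP-hard to approximate minimum DMS in Euclidean $\mathbb R^D$ within $D^c$.*

*Proof.* Use the system of Thm. 12 with $g=2$, $\xi=1/4$, an integer $\Lambda\ge1$, and $N=2^{5\Lambda+2}$ satellites. Each client is incident to at most $f=2|\Sigma|\le(2\Lambda)^{O(1)}$ facilities.

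In the soundness case, consider a DMS $\Gamma$ of size at most $\Lambda K$. Markov's inequality gives $s\le4\Lambda$ with probability at least $1/2$. By Lem. 10, the expectation in (4) is then at least $2^{-4\Lambda-2}$. Lem. 8(b) gives $|\Gamma|\ge2^\Lambda K>\Lambda K$, a contradiction. So in any realization, we have $k^*\le K$ in the completeness case and $k^*>\Lambda K$ in the soundness case.

It remains to realize the system in Euclidean space. The Gilbert–Varshamov bound gives $N$ binary words of length $D'=O(\Lambda)$ with pairwise relative distance at least $3/8$. We may take $D'$ to be a perfect square. Writing the bits as $\pm1/\sqrt{D'}$ gives rational unit vectors $z_1,\dots,z_N$ with pairwise distances at least $\sqrt{3/2}$.

Identify the hub points with distinct integers in $[1,n]$, and put $\psi(x)=(x,x^2,\dots,x^{2f})$. For a client $y$ with set $A_y$ of incident facilities, let
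$$p_y(x)=\prod_{a\in A_y}(x-a)^2.$$
This polynomial vanishes on $A_y$ and is at least 1 at every other integer. Its degree is at most $2f$, so we can write $p_y(x)-\frac12=\beta_y-\langle v_y,\psi(x)\rangle$.

For a small $\delta>0$, place hub point $x$ and the $j$th copy of client $y$ at
$$\big(\delta^2\psi(x),\,0\big)\qquad\text{and}\qquad\Big(\delta v_y,\ \big(1-\tfrac12\delta^2\|v_y\|^2+\delta^3\beta_y\big)z_j\Big)$$
in $\mathbb R^{2f}\times\mathbb R^{D'}$. Their squared distance equals
$$1+2\delta^3\big(p_y(x)-\tfrac12\big)$$
up to an error of at most $\delta^4n^{O(f)}$.

Take $\delta=n^{-C'f}$ for a sufficiently large integer constant $C'$. This distance is then below 1 for $x\in A_y$ and above 1 otherwise. Moreover, the hub has diameter below 1, and different satellites are more than 1 apart. All these inequalities hold with slack $n^{-O(f)}$, so coincident clients can be separated by a smaller rational perturbation.

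We obtain a realization with coordinates of polynomial length in dimension $2f+D'\le(2\Lambda)^{C''}$, for an absolute constant $C''$. Choosing $\Lambda=\lfloor D^{1/C''}/2\rfloor$ completes the proof. ∎

## 5 Conclusion

Disjoint CL sets leave the best ratio for the $k$-center radius unchanged, but they make the number of clusters much harder to approximate. Under ETH, the threshold for minimum DMS in $M$-doubling metrics is exactly $M$ in polynomial time. In quasi-polynomial time, it lies between $1+\ln(M-1)$ and $1+\ln M$. These bounds concern the exact prescribed radius, as the definition of a DMS requires.

The Euclidean case is not fully settled. We do not know whether ratio $O(D)$ is achievable in polynomial time for unbounded $\ell$, whether the hardness $D^c$ can be raised to $\Omega(D)$, or whether the plane admits a PTAS for CL sets of unbounded size.
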